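\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Shrinking Radius: A Short Proof of Batch-to-Population Tracking
for Correlation Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pearson and concordance correlation coefficients (PCC and CCC) are functions
of population moments that a small batch estimates poorly. The B2P-EMA method of
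Yan, Miao, Yu and Huang replaces these moments by moving averages. Its tracking
theorem says that the averages follow the moving population moments and that
the resulting gradients are asymptotically unbiased. We give a shorter,
self-contained proof. One induction keeps the root-mean-square error inside an
explicit shrinking radius, and one chain rule identifies the gradient for both
objectives. The proof needs no Young inequality, no weighted sum of past errors
and no convergence lemma for perturbed recursions. It also gives a finite-time
bound and shows that the averaging rates need not be square-summable.
\end{abstract}

\section{Introduction}

A correlation coefficient is a nonlinear function of several expectations, so
its mini-batch gradient is in general biased. Yan et al.~\cite{yan} address this
with B2P-EMA, which stores an exponential moving average (EMA) of three moments,
called the \emph{sketch}, and holds it fixed during differentiation. Their main
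theorem states that, when the moments move slowly, the sketch error vanishes in
mean square and the gradient bias vanishes in mean.

The existing proof works with the squared error. It separates the drift by
Young's inequality with a time-dependent parameter, unrolls the resulting
recursion, and shows that a weighted sum of noise terms vanishes. The gradient
statement then rests on three lemmas: a formula for the PCC gradient, a formula
for the CCC gradient, and a check of both against the training losses.

Our starting point is that the noise need not be summed at all. Let $\alpha$ be
the current rate, $V$ the noise variance and $\alpha\beta$ the drift of the
target. If $R\ge\eta\ge\beta+\sqrt{V\alpha}$, then one update takes a
root-mean-square error of at most $R$ to one of at most
\[
(1-\alpha)R+\alpha\eta .
\]
Thus the excess of the radius over $\eta$ is multiplied by $1-\alpha$, with no
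remainder. Since $\eta$ can eventually be taken as small as we like, tracking
follows.

\paragraph{Contributions.}
We reprove the tracking theorem of \cite{yan}, with both conclusions and for
both objectives. In particular, we

(i) prove mean-square tracking by the induction above;

(ii) replace the three gradient lemmas by a single chain rule; and

(iii) read off from the same argument a finite-time bound and weaker sufficient
conditions.

\noindent
Appendix~\ref{app:proofs} contains the entire proof.
Appendix~\ref{app:conventions}, which the proof does not use, examines two
differences between the algorithm analyzed in \cite{yan} and its pseudocode.

\section{Related Work}

\paragraph{Squared-error Recursions}
Tracking an inner expectation by a moving average goes back to
Ermoliev~\cite{ermoliev}. The one-step estimate in \cite{yan} is of the type
proved by Wang, Fang and Liu~\cite[Lemma~2]{wfl} with Young's inequality.
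Ghadimi, Ruszczy\'nski and Wang~\cite[proof of Theorem~2]{grw} use convexity of
the squared norm instead. Either estimate leaves additive drift and noise terms.
A second argument, by weighted sums or a convergence lemma, must then dispose of
them.

\paragraph{Unrolled Recursions}
Cutkosky and Mehta~\cite[proof of Theorem~1]{cm} expand the error of a
constant-rate average into an initial term, a noise sum and a drift sum. They
use orthogonality across time and evaluate two geometric series. Their bound is
the closest in form to ours. For varying rates the expansion has a triangular
array of weights; see, e.g., \cite[Lemma~G.2.6]{shulgin}. Our induction compares
only consecutive times and is the same for every schedule. Tracking bounds for
more general recursions appear in \cite{bs,kh}.

\paragraph{Ideas Used Here}
Paying for a moving target by the triangle inequality in $L^2$ is familiar from
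sequential optimization, for instance Wilson, Veeravalli and
Nedi\'c~\cite{wvn}. Asking for contraction only above a small threshold is an
idea of Dvoretzky~\cite{dv}, and \cite{yan} also subtracts a tolerance to absorb
the drift. The chain-rule view of plug-in gradients is standard in compositional
optimization~\cite{wfl}, and our final Lipschitz step is that of \cite{yan}.
The simplification comes from absorbing the noise and the drift into the same
radius, and from writing both objectives in one form.

\section{Correlation Objectives and a Common Decomposition}

\subsection{Setup and Notation}

Let $(x,y)$ be a random example and $f=f_\theta(x)$ a real prediction, with
$\theta\in\R^d$. Write $\mu_y,\sigma_y^2$ and $\mu_f,\sigma_f^2$ for the means
and variances of $y$ and $f$, and put
\[
C=\E[(y-\mu_y)f],\qquad m(\theta)=(\mu_f,\sigma_f^2,C).
\]
Gradients are taken in $\theta$, the norm $\|\cdot\|$ is Euclidean (Frobenius
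for matrices), and $\rms{X}=(\E\|X\|^2)^{1/2}$. Fix a stabilizer
$\varepsilon\ge0$. Both objectives have the form $J(\theta)=\Phi(C,S)$:
\begin{center}
\begin{tabular}{llll}
\toprule
$J$ & $\Phi(C,S)$ & scale $S$ & center $c$\\
\midrule
$-\mathrm{PCC}$ & $-C/(\sigma_y\sqrt S)$ & $\sigma_f^2+\varepsilon$ & $\mu_f$\\
$-\mathrm{CCC}$ & $-2C/S$
 & $\sigma_y^2+\sigma_f^2+(\mu_y-\mu_f)^2+\varepsilon$ & $\mu_y$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $S$ equals $\E[(f-c)^2]$ plus a constant. We keep the regularity
conditions of \cite{yan}.

\begin{assumption}[Regularity]\label{as:reg}
With $s=(f,f^2,yf)$, the following hold at every parameter considered.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \textbf{Differentiation.} The prediction is a.s.\ differentiable in
$\theta$, and $\nabla\E[s]=\E[\nabla s]$.
\item \textbf{Integrability.} Each of $y^2$, $\|s\|^2$, $\|\nabla s\|^2$ and
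$\|s\|^2\|\nabla s\|$ has finite mean.
\item \textbf{Positive scales.} We have $\sigma_y>0$. If $\varepsilon=0$, we
also have $\sigma_f\ge\sigma_{\min}>0$.
\end{enumerate}
\end{assumption}

\subsection{Pseudo-losses as Linearizations}

A sketch $z=(\hat\mu,\hat v,\hat C)$, with $\hat v\ge0$, is an estimate of
$m(\theta)$. Substituting it in the table gives $\hat S$ and $\hat c$. For
$\hat S>0$, define
\begin{equation}\label{eq:loss}
\mathcal L_z(f;y)=a\,(y-\mu_y)f+b\,(f-\hat c)^2,
\qquad (a,b)=(\partial_C\Phi,\partial_S\Phi)(\hat C,\hat S).
\end{equation}
For PCC the coefficients are $a=-1/(\sigma_y\hat S^{1/2})$ and
$b=\hat\rho/(2\hat S)$, where $\hat\rho=\hat C/(\sigma_y\hat S^{1/2})$. For CCC
they are $a=-2/\hat S$ and $b=2\hat C/\hat S^2$. These are exactly the two
pseudo-losses of \cite{yan}. The sketch is held fixed during differentiation, so
the mean gradient is
\begin{equation}\label{eq:gbar}
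\bar g(\theta,z)=a\,\E[(y-\mu_y)\nabla f]+2b\,\E[(f-\hat c)\nabla f].
\end{equation}

\begin{lemma}[Exact moments give the exact gradient]\label{lem:chain}
Under Assumption~\ref{as:reg}, both objectives satisfy
$\bar g(\theta,m(\theta))=\nabla J(\theta)$.
\end{lemma}

See Appendix~\ref{app:chain} for the proof.

\section{Theoretical Study}

\subsection{The Tracking Regime}

Let $\F_t$ be the history before batch $t$; it determines $\theta_t$ and $z_t$.
Write $m_t=m(\theta_t)$. A fresh i.i.d.\ batch of size $B\ge2$ gives the vector
$h_t$ consisting of the sample mean of $f$, its sample variance, and its sample
covariance with $y$ (the last two with divisor $B-1$). The sketch update and the
gradient are
\begin{equation}\label{eq:ema}
z_{t+1}=(1-\alpha_t)z_t+\alpha_th_t,
\qquad
g_t=\frac1B\sum_{i=1}^B
\nabla\mathcal L_{z_t}(f_\theta(x_i);y_i)\Big|_{\theta=\theta_t}.
\end{equation}
In particular $\E[g_t\mid\F_t]=\bar g(\theta_t,z_t)$. The next parameter
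$\theta_{t+1}$ may depend on the same batch. The initialization is
deterministic or, more generally, has $\rms{z_0-m_0}<\infty$.

\begin{assumption}[Tracking conditions of \cite{yan}]\label{as:track}
There are finite constants $V,L_g$ and numerical sequences $\alpha_t,\beta_t$
with the following properties.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \textbf{Noise.} $\E[h_t\mid\F_t]=m_t$ and
$\E[\|h_t-m_t\|^2\mid\F_t]\le V$.
\item \textbf{Rates.} $0<\alpha_t\le1$, $\sum_t\alpha_t=\infty$ and
$\sum_t\alpha_t^2<\infty$.
\item \textbf{Drift.} $\|m_{t+1}-m_t\|\le\alpha_t\beta_t$ a.s., and
$\beta_t\to0$.
\item \textbf{Sensitivity.} The map $z\mapsto\bar g(\theta_t,z)$ is
$L_g$-Lipschitz.
\end{enumerate}
\end{assumption}

\subsection{Tracking by a Shrinking Radius}

\begin{theorem}[Tracking theorem of Yan et al.]\label{thm:main}
Let $J$ be either objective. Under Assumptions~\ref{as:reg}
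and~\ref{as:track},
\[
\E\|z_t-m(\theta_t)\|^2\to0,
\qquad
\E\big\|\E[g_t\mid\F_t]-\nabla J(\theta_t)\big\|\to0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, establishes the following bound on
$r_t:=\rms{z_t-m_t}$. If $\beta_t+\sqrt{V\alpha_t}\le\eta$ for all $t\ge T$,
then
\begin{equation}\label{eq:radius}
r_t\le R_t:=\eta+r_T\prod_{k=T}^{t-1}(1-\alpha_k)\qquad(t\ge T).
\end{equation}
The gradient error in the theorem is at most $L_gr_t$.

\begin{remark}[Weaker conditions and constant rates]
The proof uses $\sum_t\alpha_t^2<\infty$ only through $\alpha_t\to0$. It
therefore covers $\alpha_t=(t+1)^{-p}$ for all $0<p\le1$, rather than only
$1/2<p\le1$. The drift bound is needed only in $L^2$. Moreover,
\eqref{eq:radius} uses no limiting condition on $\alpha_t$ or $\beta_t$. For a
constant rate $\alpha$ and drift at most $\Delta$ per step, it gives
\[
\limsup_t\E\|z_t-m_t\|^2
\le\big(\Delta/\alpha+\sqrt{V\alpha}\big)^2
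\le 2\Delta^2/\alpha^2+2V\alpha,
\]
compared with $4\Delta^2/\alpha^2+2V\alpha$ in \cite{yan}.
\end{remark}

\begin{remark}[Conventions]\label{rem:conv}
We read the theorem as its original proof does. That proof uses
$\E[g_t\mid\F_t]=\bar g(\theta_t,z_t)$ and
$\bar g(\theta_t,m_t)=\nabla J(\theta_t)$. So the gradient is formed with the
sketch known before the batch, $J$ carries the same $\varepsilon$ as the
pseudo-loss, and any clipping of $\hat\rho$ is inactive at the true moments. Our
proof allows such clipping too, since it evaluates \eqref{eq:gbar} only at those
moments. The pseudocode in \cite{yan} updates the sketch first and clips without
this proviso. Appendix~\ref{app:conventions} shows that either change can
invalidate the gradient limit under the stated assumptions, and gives conditions
that restore it. The limit for the sketch is unaffected.
\end{remark}

\section{Conclusion}

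The B2P-EMA tracking theorem follows from one induction and one chain rule. Once
the error is measured in $L^2$, noise and drift together set a floor, and the
excess over that floor contracts at the EMA rate. Like the original, the result
concerns tracking and makes no claim that the parameters converge.

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:chain} (exact gradient)}\label{app:chain}

\begin{proof}
Up to a constant, $S=\E[f^2]-2c\,\E[f]+c^2$. Assumption~\ref{as:reg} therefore
gives
\[
\nabla C=\E[(y-\mu_y)\nabla f],
\qquad
\nabla S=2\,\E[(f-c)\nabla f]+2(c-\mu_f)\nabla c .
\]
The last term vanishes, because $c=\mu_f$ for PCC and $\nabla c=0$ for CCC.
Hence \eqref{eq:gbar} at $z=m(\theta)$ equals
$\partial_C\Phi\,\nabla C+\partial_S\Phi\,\nabla S=\nabla J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (tracking)}\label{app:main}

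\begin{proof}
\textbf{Step 1: The shrinking radius.}
By \eqref{eq:ema},
\[
z_{t+1}-m_{t+1}=(1-\alpha_t)(z_t-m_t)+\alpha_t(h_t-m_t)-(m_{t+1}-m_t).
\]
The first two terms are orthogonal in $L^2$: the first is $\F_t$-measurable and
the second has conditional mean zero. Pythagoras and the triangle inequality
give
\begin{equation}\label{eq:step}
r_{t+1}\le\sqrt{(1-\alpha_t)^2r_t^2+\alpha_t^2V}+\alpha_t\beta_t .
\end{equation}
In particular, starting from $r_0<\infty$, every $r_t$ is finite.

Fix $\eta>0$, put $q_t=\sqrt{V\alpha_t}$, and choose $T$ with
$q_t+\beta_t\le\eta$ for all $t\ge T$. We prove \eqref{eq:radius} by induction;
it is clear at $t=T$. Since $R_t\ge q_t$,
\[
\big((1-\alpha_t)R_t+\alpha_tq_t\big)^2-(1-\alpha_t)^2R_t^2
\;\ge\;\alpha_t(2-\alpha_t)q_t^2\;\ge\;\alpha_t^2V .
\]
So if $r_t\le R_t$, then \eqref{eq:step} yields
\[
r_{t+1}\le(1-\alpha_t)R_t+\alpha_t(q_t+\beta_t)
\le(1-\alpha_t)R_t+\alpha_t\eta=R_{t+1}.
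\]
The product in \eqref{eq:radius} is at most
$\exp(-\sum_{k=T}^{t-1}\alpha_k)$, which tends to $0$. Thus
$\limsup_t r_t\le\eta$ for every $\eta>0$, and $r_t\to0$.

\medskip\noindent
\textbf{Step 2: The gradient.}
By Lemma~\ref{lem:chain} and Assumption~\ref{as:track}(4),
\[
\E\big\|\E[g_t\mid\F_t]-\nabla J(\theta_t)\big\|
=\E\|\bar g(\theta_t,z_t)-\bar g(\theta_t,m_t)\|
\le L_gr_t\to0. \qedhere
\]
\end{proof}

\section{Extended Analysis: Clipping and Update Order}\label{app:conventions}

Algorithm~1 of \cite{yan} clips $\hat\rho$ to $[-1+\delta,1-\delta]$ and forms
the gradient with $z_{t+1}$ in place of $z_t$. Call this gradient $g_t^+$.

\subsection{Why the conventions are needed}

The assumptions do not specify an optimizer, so in both examples we prescribe
the parameter path.

\paragraph{Active clipping.}
Take PCC with $x=y$ a uniform sign, $f_\theta(x)=\theta x$ and $\theta_t=1$.
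Choose $\varepsilon>0$ so small that $\rho:=(1+\varepsilon)^{-1/2}>1-\delta$.
With clipping, $\bar g(1,z)=-\hat S^{-1/2}+\hat\rho/\hat S$, which is Lipschitz
on $\{\hat v\ge0\}$. Both assumptions hold with $\alpha_t=1/(t+2)$, and
$z_t\to m(1)$ in $L^2$ by Step~1. Hence $\bar g(1,z_t)-\nabla J(1)$ converges in
$L^2$ to $(1-\delta-\rho)/(1+\varepsilon)\ne0$.

\paragraph{Updating the sketch first.}
Take CCC with $B=2$. Let $u,y$ be independent uniform signs, let $x=(u,y)$, and
set
\[
f_\theta(x)=u+\theta^{(1)}\theta^{(2)}uy,\quad
\theta_t=(0,(t+2)^2),\quad
\alpha_t=\tfrac1{t+2},\quad z_0=(0,1,0).
\]
Along this path $f=u$ and $\nabla f=((t+2)^2uy,0)$. So $m_t=(0,1,0)$,
$\bar g(\theta_t,\cdot)=0$ and $\nabla J(\theta_t)=0$, and both assumptions
hold. With bars denoting batch means, the first coordinate of $g_t^+$ is
\[
(t+2)^2\big(-2\bar u/\hat S_{t+1}+4\hat C_{t+1}\bar y/\hat S_{t+1}^2\big).
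\]
The batch covariance is $(y_1-y_2)(u_1-u_2)/2$, whose product with $\bar y$ is
zero. Also, $\hat S_{t+1}$ does not depend on $y_1,y_2$. The second term
therefore has conditional mean zero.

Next, $\bar u=\pm1$ with probability $1/4$ each, and $\bar u=0$ otherwise. When
$\bar u=\pm1$, the scale $\hat S_{t+1}$ equals
\[
S_\pm=1+\varepsilon+(1-\alpha_t)\hat v_t
+\big((1-\alpha_t)\hat\mu_t\pm\alpha_t\big)^2\le4+\varepsilon,
\]
since $\hat v_t\le2$ and $|\hat\mu_t|\le1$. The first coordinate of
$\E[g_t^+\mid\F_t]$ is thus
\[
(t+2)^2\,\frac{S_+-S_-}{2S_+S_-}=\frac{2(t+1)\hat\mu_t}{S_+S_-}.
\]
For $t\ge1$, the mean of $u$ over batch $t-1$ is symmetric and independent of
$\hat\mu_{t-1}$, so $\E|\hat\mu_t|\ge\alpha_{t-1}/2=1/(2(t+1))$. It follows that
$\E\|\E[g_t^+\mid\F_t]-\nabla J(\theta_t)\|\ge(4+\varepsilon)^{-2}$ for all
$t\ge1$.

\subsection{Tracking for the pseudocode}

The second example relies on derivatives that grow along the path. Uniform
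moment bounds rule this out.

\begin{proposition}[Gradient formed after the update]
Let Assumptions~\ref{as:reg} and~\ref{as:track}(1)--(3) hold. Suppose that
$\E\|s\|^2$ and $\E\|\nabla s\|^2$ are at most a constant $M$ at all iterates.
For PCC, suppose also that $\varepsilon>0$ and that the clip is inactive at
every $m_t$. Then $\E\|\E[g_t^+\mid\F_t]-\nabla J(\theta_t)\|\to0$.
\end{proposition}

\begin{proof}
Up to a term free of $f$, the pseudo-loss is $w(z)\cdot s$, where
$w(z)=(-a\mu_y-2b\hat c,\;b,\;a)$. On $\{\hat v\ge0\}$ the map $w$ is locally
Lipschitz and grows at most linearly. Indeed, for PCC the stabilizer and the
clip bound $a$ and $b$, while for CCC we have $\hat S\ge\sigma_y^2$ and $\hat c$
is constant. The $m_t$ lie in a fixed bounded set. Using local Lipschitz
continuity when $\|z-m_t\|\le1$ and linear growth otherwise, we obtain a
constant $K$ with $\|w(z)-w(m_t)\|\le K\|z-m_t\|$ for all such $z$ and all $t$.

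Let $H_t$ be the batch mean of $\nabla s$, so that $\rms{H_t}\le\sqrt M$ and
$g_t^+=H_t^\top w(z_{t+1})$. Lemma~\ref{lem:chain} gives
$\E[H_t^\top w(m_t)\mid\F_t]=\nabla J(\theta_t)$. By Jensen, Cauchy--Schwarz and
Step~1,
\[
\E\big\|\E[g_t^+\mid\F_t]-\nabla J(\theta_t)\big\|
\le K\sqrt M\,\rms{z_{t+1}-m_t}
\le K\sqrt M\,(r_{t+1}+\alpha_t\beta_t)\to0. \qedhere
\]
\end{proof}

\end{document}
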